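# Learning Gaussians from Data Missing at Random: Polynomial Time via a Convex Lifting of the Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a Gaussian to a table with missing entries is a founding application of expectation maximization (EM). Its usual justification is that the entries are missing at random (MAR), so that the unknown mechanism hiding them can be ignored. This settles what to maximize, but not how: existing efficient algorithms need the mechanism to be known, structured, or independent of the data. We first show that under MAR the population likelihood can have exponentially many local maxima, each of which attracts EM. We then give an algorithm that learns any Gaussian under any unknown MAR mechanism in polynomial time, provided that a fixed fraction of the records is complete. It maximizes the likelihood over a convex family of non-Gaussian densities, rounds the solution to a Gaussian, and finishes with EM. After a polynomial number of samples, its error in Kullback-Leibler (KL) divergence matches the Cramér-Rao bound up to an absolute constant. We also show that observing every pair of variables together with constant probability is not enough for polynomial sample complexity.

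## 1 INTRODUCTION

Whether a measurement is recorded often depends on the other measurements, as when a second medical test is ordered because of the result of the first. Rubin (1976) called data *missing at random* if the probability of a pattern of missing entries depends only on the entries that the pattern reveals. The mechanism then drops out of the likelihood. For Gaussian data, this likelihood is routinely maximized with EM (Dempster et al., 1977; Little and Rubin, 2019). It is not concave, and Murray (1977) gave a small dataset on which it has several maxima. To our knowledge, it has remained open whether any polynomial-time algorithm learns the Gaussian under a general MAR mechanism, even if a constant fraction of the records is complete.

Known guarantees restrict the mechanism or the initialization. If the patterns are nested, the likelihood factors into regressions (Anderson, 1957). If the pattern is independent of the data, or *missing completely at random* (MCAR), covariances can be estimated one pair at a time (e.g. Lounici, 2014). Inverse probability weighting needs a model of the mechanism, which is difficult to specify for patterns that are not nested (Robins and Gill, 1997; Sun and Tchetgen Tchetgen, 2018). General analyses of EM give convergence to stationary points, or linear rates near a solution (Balakrishnan et al., 2017; Kunstner et al., 2021).

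Another approach treats the complete records as a truncated sample. Daskalakis et al. (2018) learn a truncated Gaussian in polynomial time when the truncation set is known, and Bhattacharyya et al. (2025) handle certain known censoring rules. For unknown sets, Kontonis et al. (2019) and Lee et al. (2024) assume that the set is well approximated by polynomials, and their general algorithms have an exponent that grows with the target accuracy. For an arbitrary selection probability bounded away from zero, but without MAR, the error decreases only logarithmically in the sample size (Ma et al., 2024).

We allow any measurable MAR mechanism. Our starting point is that the log-likelihood is concave as a function of the *density*. The complete records locate the Gaussian well enough to place it near a convex family of densities of polynomial dimension, over which the likelihood can be maximized globally. The mechanism is never estimated or approximated. Informally, the number of records needed for error $\epsilon$ in KL divergence in dimension $d$ is as follows, and the running time is polynomial in that number.

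| A record is complete with probability at least $\alpha$ | Records |
|---|---|
| on average | $O\big(d^2/(\alpha^5\epsilon)\big)+(2d)^{O(\alpha^{-2}\log(e/\alpha))}$ |
| whatever its values | $O\big(d^2/(\alpha\epsilon)\big)+(2d)^{O(\log(e/\alpha))}$ |

In this paper, we:

- Construct a MAR mechanism with a constant fraction of complete records for which EM has $2^{d/2}$ attracting fixed points, even with infinite data.
- Prove that joint observation of every pair of variables does not give polynomial sample complexity under MAR.
- Give a polynomial-time algorithm for every fixed $\alpha>0$, with no dependence on the mechanism or on the condition number of the covariance.
- Prove that EM converges linearly under MAR in a neighborhood whose radius does not depend on the dimension. This keeps $\epsilon$ out of the exponent.

## 2 MISSING DATA AND THE GAUSSIAN LIKELIHOOD

A *record* is generated by drawing $X\sim p^*=\mathcal N(\mu^*,\Sigma^*)$ on $\mathbb R^d$, with $\Sigma^*\succ0$, then drawing a set $S\subseteq[d]$ and revealing $Y=(S,X_S)$. The mechanism is MAR if there are measurable functions $\pi_s$ such that
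$$
\Pr(S=s\mid X=x)=\pi_s(x_s)\qquad\text{for all } s \text{ and } x. \tag{1}
$$
We write $\pi=\pi_{[d]}$ for the probability that a record is complete, and $\chi$ for the indicator of that event.

Suppose that any density $p$, with marginals $p(x_s)$, is passed through the same mechanism. By (1), the record has density $\pi_s(x_s)p(x_s)$, and the law of $X$ given the record is $p(\cdot\mid x_s)$. The KL divergence between the laws of a record under $p^*$ and under $p$ is therefore
$$
\mathcal L(p)=\mathbb E\log\frac{p^*(X_S)}{p(X_S)}. \tag{2}
$$
Up to a constant, this is the population negative log-likelihood that ignores the mechanism.

Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $\mathrm{poly}(\cdot)$ is a polynomial with absolute degree and coefficients. Expectations without a subscript are under the true model, and $P_n$ is the average over $n$ records. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|g\|_*^2=\mathbb E\,g(X)^2$. Running times count arithmetic operations on reals, with eigendecompositions treated as exact.

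### 2.1 Gaussians as an exponential family

For the analysis, let $\xi=(\Sigma^*)^{-1/2}(x-\mu^*)$ and
$$
T(x)=\big(\xi,\ (\xi\xi^\top-I)/\sqrt2\big)\in\mathbb R^r,\qquad r=d(d+3)/2,
$$
with the Frobenius inner product on symmetric matrices. Then $\mathbb E\,T=0$ and $\mathrm{Cov}(T)=I$. Every nondegenerate Gaussian has the form
$$
p_\theta=p^*\exp(\langle\theta,T\rangle-A(\theta)).
$$
The truth is $\theta=0$, and $\mathrm{KL}[p^*\|p_\theta]=A(\theta)$.

Let $A_y(\theta)=\log\mathbb E[e^{\langle\theta,T\rangle}\mid Y=y]$. Up to a constant, the empirical negative log-likelihood is $\mathcal L_n=A-P_nA_Y$, and its expectation is $\mathcal L(\theta):=\mathcal L(p_\theta)$. We use the mirror descent form of EM and the expression of its curvature through the missing information (Kunstner et al., 2021):
$$
\nabla A(\theta_{t+1})=\nabla A(\theta_t)-\nabla\mathcal L_n(\theta_t),
\qquad
\nabla^2\mathcal L_n(\theta)=\nabla^2A(\theta)-P_n\mathrm{Cov}_\theta(T\mid Y). \tag{3}
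$$
The sequence of distributions does not depend on the parametrization, so running EM does not require knowing $T$. One iteration costs $O(nd^3)$ operations. The Fisher information of a record is
$$
J=\nabla^2\mathcal L(0)=\mathrm{Cov}\big(\mathbb E[T\mid Y]\big)\preceq I.
$$

## 3 LOCAL MAXIMA AND HIDDEN CONVEXITY

Multiple maxima are not only a consequence of small samples or a misspecified model.

**Proposition 1.** *There is an absolute constant $\alpha_0>0$ such that, for every even $d$, some Gaussian and some MAR mechanism with $\pi(x)\ge\alpha_0$ for all $x$ have the following property. The objective $\mathcal L(\theta)$ has at least $2^{d/2}$ local minima with positive definite Hessian, and all but one of them are at total variation distance at least $c$ from $p^*$. Each is an attracting fixed point of population EM. Almost surely, for all large $n$, EM on $n$ records has an attracting fixed point near each of them.*

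The construction splits the variables into correlated pairs. In each pair, it reveals one variable at random, and reveals the other only if the first is close to zero. This measures the conditional variance $1-\rho^2$ well but says little about the sign of the correlation $\rho$. The proof is in Appendix A.

These local minima come from restricting $p$ to be Gaussian. Over all densities, the objective is convex and controls the error wherever complete records occur. To state this, let $\varphi(u)=e^u-1-u$, which satisfies
$$
\varphi(u)\ \ge\ \frac{u^2}{2+|u|}\ \ge\ \min\{u^2/4,\ |u|/2\}. \tag{4}
$$

**Proposition 2.** *Under MAR, $\mathcal L(p)$ is convex in $p$, and every positive density $p$ satisfies*
$$
\mathbb E\Big[\pi(X)\,\varphi\Big(\log\frac{p(X)}{p^*(X)}\Big)\Big]\ \le\ \mathcal L(p)\ \le\ \mathrm{KL}[p^*\|p].
$$

*Proof.* Marginalization is linear, which gives convexity. The upper bound is the data processing inequality. For the lower bound, MAR gives $\sum_s\int\pi_s(x_s)p(x_s)\,dx_s=1$, and the same identity holds for $p^*$. Adding the difference of these identities to (2),
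$$
\mathcal L(p)=\sum_s\int\pi_s(x_s)\,p^*(x_s)\,\varphi\Big(\log\frac{p(x_s)}{p^*(x_s)}\Big)\,dx_s .
$$
Every term is nonnegative, and we keep the term $s=[d]$. ∎

## 4 ASSUMPTIONS AND COMPLETE RECORDS

MAR alone does not identify the Gaussian, since it allows every entry to be hidden. We assume the following, for a known $\alpha\in(0,1]$.

**A1** The records are independent and follow the model of Section 2, with an unknown MAR mechanism.

**A2** A record is complete with probability $\mathbb E\,\pi(X)\ge\alpha$.

A2 permits logistic mechanisms and deterministic thresholds, under which some regions produce almost no complete records. We get better bounds under the stronger positivity condition used for inverse probability weighting.

**A3** For every $x$, $\pi(x)\ge\alpha$.

Under MCAR, a well-conditioned Gaussian can be learned from polynomially many records as soon as each pair of variables is observed together with constant probability. This condition cannot replace A2.

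**Proposition 3.** *For infinitely many $d$, there are two Gaussians with condition number at most $C$, at total variation distance at least $c$, and a MAR mechanism with the following properties. Under either Gaussian, every pair of coordinates is observed together with probability at least $1/12$. Yet the two laws of a record are within total variation distance $2^{-cd^{1/4}}$.*

Distinguishing the two Gaussians thus takes $2^{\Omega(d^{1/4})}$ records. A2 prevents this, because a quadratic cannot be small on a set of substantial Gaussian measure. Daskalakis et al. (2018) use the same principle for truncated samples.

**Lemma 1.** *Under A1 and A2, every polynomial $g$ of degree at most two satisfies $\mathbb E[\pi|g|]\ge c\alpha^3\|g\|_*$, and $J\succeq\beta I$ with $\beta=c\alpha^5$. Under A3, we can take $\beta=\alpha$.*

Both results are proved in Appendix B. From now on, $\beta$ is the value in Lemma 1 and $\ell=\log(e/\alpha)$.

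## 5 LEARNING IN POLYNOMIAL TIME

We now state the main result and develop the four steps of the algorithm. The guarantee for each step is proved in Appendix C.

**Theorem 1.** *Assume A1 and A2 and let $k=\ell/\alpha^2$, or assume A1 and A3 and let $k=\ell$. There is an algorithm that, given $n\ge(2d)^{Ck}$ records, runs in time $(2d)^{O(k)}+O(nd^3\beta^{-1}\log n)$ and returns a Gaussian $\hat p$ such that, with probability at least $9/10$,*
$$
\mathrm{KL}[p^*\|\hat p]\ \le\ C\,\frac{\mathrm{tr}(J^{-1})}{n}\ =\ O\Big(\frac{d^2}{\beta n}\Big).
$$

The Cramér-Rao benchmark for this loss is $\mathrm{tr}(J^{-1})/(2n)$, even when the mechanism is known. Under A3, the mechanism that reveals everything with probability $\alpha$ and nothing otherwise has $J=\alpha I$, so the order $d^2/(\alpha n)$ cannot be improved.

### 5.1 A reference Gaussian

For $\kappa,B\ge1$, we call $p_0=\mathcal N(\mu_0,\Sigma_0)$ a *$(\kappa,B)$-reference* if
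$$
\kappa^{-1}\Sigma_0\preceq\Sigma^*\preceq\kappa\Sigma_0
\qquad\text{and}\qquad
\mathrm{KL}[p_0\|p^*]\le B.
$$

**Proposition 4.** *Assume A1. With probability at least $0.98$:*

*(a) Under A2, given $\mathrm{poly}(d/\alpha)$ records, the Gaussian with the sample mean and covariance of the complete records is an $(e^3/\alpha^2,\ell)$-reference.*

*(b) Under A3, an $(e^2,C\ell)$-reference can be computed using $(2d)^{O(\ell)}$ records and operations.*

Part (a) is the usual initialization for truncated samples (Daskalakis et al., 2018). Its bias does not vanish with more data, but it is bounded independently of $d$. Part (b) uses moments of order $\Theta(\ell)$. Selection distorts them by a factor of at most $1/\alpha$, which becomes a constant after taking a root of that order.

### 5.2 The lifted likelihood

Let $h=(h_1,\dots,h_D)$ be an orthonormal basis in $L^2(p_0)$ of the polynomials of degree at most $K$, with $h_1=1$. Here $D=\binom{d+K}{K}\le(2d)^K$. Consider the densities
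$$
p_W(x)=h(x)^\top Wh(x)\;p_0(x),
\qquad
W\in\mathcal W=\{W:\ \mathrm{tr}\,W=1,\ W\succeq(\gamma/D)I\}.
$$
This is the squared Hermite expansion of Gallant and Nychka (1987), with the square replaced by a positive semidefinite form as in Marteau-Ferey et al. (2020). Its marginals are linear in $W$:
$$
p_W(x_s)=p_0(x_s)\,\mathrm{tr}\big(WM(y)\big),
\qquad
M(y)=\mathbb E_{p_0}[hh^\top\mid X_s=x_s].
$$
The entries of $M(y)$ are Gaussian moments and can be computed in time $\mathrm{poly}(D)$. Minimizing $\mathcal L(p_W)$ is thus a stochastic convex problem with loss $-\log\mathrm{tr}(WM(Y))$.

**Proposition 5.** *Assume A1. Let $p_0$ be a $(\kappa,B)$-reference and $\eta\in(0,1)$. Set*
$$
\gamma=\Big(\frac{\eta}{C\kappa B}\Big)^4,
\qquad
K=\big\lceil2\kappa\big(3B+2\log(1/\gamma)\big)\big\rceil .
$$
*Averaged projected stochastic gradient descent on $\lceil(4D/(\gamma\eta))^2\rceil$ fresh records returns $W\in\mathcal W$ with $\mathbb E\,\mathcal L(p_W)\le\eta$.*

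The degree $K$ does not depend on $d$. The reason is that the Hermite expansion of $\sqrt{p^*/p_0}$ decays geometrically, at a rate governed by $\kappa$ and $B$ alone.

### 5.3 Rounding to a Gaussian

Under A2, the fitted density $\tilde p=p_W$ may be inaccurate where there are no complete records. We therefore extrapolate from where it is accurate. On fresh records, we solve the linear program
$$
\min_{\deg g\le2}\ P_n\big[\chi\,|\log\tilde p(X)-g(X)|\big] \tag{5}
$$
to additive accuracy $\sqrt\eta$. Its solution is a quadratic, so it can be written as $\hat g=\log p^*+\langle\theta_1,T\rangle+\text{const}$. When $\|\theta_1\|<1/\sqrt2$, normalizing $e^{\hat g}$ gives the Gaussian $p_{\theta_1}$.

**Proposition 6.** *Assume A1 and A2, and suppose that $\mathbb E\,\mathcal L(\tilde p)\le\eta\le1$. With $\mathrm{poly}(d/\alpha)$ fresh records, with probability at least $0.98$,*
$$
\|\theta_1\|\le C\sqrt\eta/\alpha^3 .
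$$

### 5.4 A dimension-free basin for EM

The first three steps can reach any accuracy, but the exponent $K$ grows with $\log(1/\eta)$. We therefore use them only to initialize EM. For this to give polynomial time, the accuracy that EM needs from its initialization must not depend on $d$.

**Proposition 7.** *Assume A1 and $J\succeq\beta I$, and let $n\ge\mathrm{poly}(d/\beta)$. With probability at least $0.97$, for every initialization with $\|\theta_1\|\le c\beta$ and every $t\ge0$, the EM iterates satisfy*
$$
\mathrm{KL}[p^*\|p_{\theta_{t+1}}]\ \le\ C\,\frac{\mathrm{tr}(J^{-1})}{n}+C(1-\beta/2)^{2t}.
$$

The proof uses MAR to change measure from the true records to records generated by $p_\theta$. This bounds the third derivative of $\mathcal L$ by an absolute constant for every mechanism.

*Proof of Theorem 1.* Take $\eta=c(\alpha^3\beta)^2$, so that $\log(1/\eta)=O(\ell)$. Apply Propositions 4, 5 and 6 to disjoint subsets of the records. In both cases of Proposition 4, $K=O(\kappa\ell)=O(k)$. Since $\mathrm{poly}(1/\alpha)\le2^{O(\ell)}$, these steps use $(2d)^{O(k)}$ records and operations. With probability at least $0.96$, they return a $\theta_1$ in the ball required by Proposition 7.

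That proposition holds simultaneously for all initializations in the ball, so we may run EM on all $n$ records. After $t=\lceil\beta^{-1}\log n\rceil$ iterations, the second term of its bound is at most $C/n\le C\,\mathrm{tr}(J^{-1})/n$. The total failure probability is at most $0.07$. Finally, $\mathrm{tr}(J^{-1})\le r/\beta$ by Lemma 1. ∎

## 6 DISCUSSION

Under MAR, the Gaussian likelihood can have exponentially many local maxima, and pairwise overlap does not make the problem statistically tractable. A fixed fraction of complete records is nevertheless enough to learn the Gaussian in polynomial time, with no model of the mechanism. The complete records give a rough location. The convex likelihood then uses the incomplete records to remove the selection bias, and EM supplies the final precision.

The exponent of our algorithm depends on $\alpha$, in both the running time and the initial sample size. Under A3, the cost is quasi-polynomial when $\alpha=1/\mathrm{poly}(d)$. We do not know whether time $\mathrm{poly}(d,1/\alpha,1/\epsilon)$ is achievable, and we prove no computational lower bound. It would also be useful to find conditions between pairwise overlap and A2 that allow efficient learning when complete records are rare.

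---

# Supplementary Materials

Appendices A, B and C contain the proofs for Sections 3, 4 and 5. They use the following standard results.

**F1 (Anti-concentration;** Carbery and Wright, 2001**).** For a nonzero polynomial $g$ of degree at most two, $\Pr(|g(X)|\le t\|g\|_*)\le C\sqrt t$.

**F2 (Hermite expansions;** Janson, 1997**).** Under a Gaussian measure, a polynomial $f$ of degree at most $j$ satisfies $\mathbb Ef^4\le9^j(\mathbb Ef^2)^2$. For a symmetric tensor $U$ of order $j$, the squared $L^2(p^*)$ distance from $\langle U,x^{\otimes j}\rangle$ to the polynomials of lower degree is $j!\,\langle U,(\Sigma^*)^{\otimes j}U\rangle$. If $Z,Z'$ are standard Gaussian vectors with correlation $z$, and $\psi^{(j)}$ is the degree-$j$ Hermite component of $\psi$, then $\mathbb E[\psi(Z)\psi(Z')]=\sum_jz^j\|\psi^{(j)}\|_{L^2}^2$.

**F3 (Uniform convergence;** van der Vaart, 1998, Example 19.7 and Corollary 19.35**).** Suppose that $|f_0|\le F$ and $|f_u-f_v|\le F\|u-v\|$ for $u,v$ in a centered ball of radius at most one in $\mathbb R^m$. Then $\mathbb E\sup_u|P_nf_u-\mathbb Ef_u|\le C\sqrt{m\,\mathbb EF^2/n}$.

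**F4 (Stochastic gradients;** Nemirovski et al., 2009**).** For convex losses with gradients bounded by $G$ on a convex set of diameter at most $R$, averaged projected stochastic gradient descent with step size $R/(G\sqrt n)$ has expected excess risk at most $GR/\sqrt n$.

**F5 (Random walks;** Kozlov, 1976**).** A walk with standard Gaussian increments, started at $a\ge0$, stays nonnegative for $N$ steps with probability at most $C(1+a)/\sqrt N$.

## A Supplementary material for Section 3: Local Maxima and Hidden Convexity

*Proof of Proposition 1.* Let $p^*$ consist of $d/2$ independent pairs, each with zero means, unit variances and correlation $1/2$. For $\delta>0$, let $q=\Pr(|X_1|\le\delta)$ and $\alpha_0=q^2$.

With probability $\alpha_0$, the mechanism reveals everything. Otherwise, independently in each pair, it reveals a uniformly chosen coordinate, and reveals the other if the first has absolute value at most $\delta$. Every decision depends only on revealed values, so the mechanism is MAR, and $\pi\ge\alpha_0$. We will fix $\delta$ to be a small absolute constant.

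The objective is linear in the moments of order at most two of the finitely many patterns, with coefficients that are smooth in the parameters. Convergence of these moments therefore implies $C^2$ convergence of the objective on compact sets. We use this repeatedly.

**One pair.** Parametrize the model by its correlation $\rho$ and the vector $a$ of its means and variances, whose true value is $a^*$. Up to a constant,
$$
\mathcal L=(1-q^2)\big(F(a)+q\,G_\delta(a,\rho)\big)+q^2H(a,\rho).
$$
Here $F$ is the average of the two marginal negative log-likelihoods, and $H$ is the complete-data one. The term $G_\delta$ is the expected negative log conditional density of the second coordinate, given that the first lies in $[-\delta,\delta]$.

The function $F$ is minimized at $a^*$, with positive definite Hessian. As $\delta\to0$, $G_\delta$ converges to a function $G_0$ with
$$
G_0(a^*,\rho)=\frac12\Big(\log(1-\rho^2)+\frac{3/4}{1-\rho^2}\Big)+\text{const}.
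$$
This function of $\rho$ has a minimum at $-1/2$, with second derivative $8/9$.

The map $(\nabla_a\mathcal L,\ q^{-1}\partial_\rho\mathcal L)$ thus converges in $C^1$ to $(\nabla F,\ \partial_\rho G_0)$. The limit vanishes at $(a^*,-1/2)$, and its Jacobian there is block triangular and invertible. For small $\delta$, the objective therefore has a unique stationary point $\theta_\delta$ near $(a^*,-1/2)$, and $\theta_\delta$ converges to that point as $\delta\to0$. Its Hessian is
$$
\begin{pmatrix}\nabla^2F(a^*)+o(1)&O(q)\\O(q)&q\,(8/9+o(1))\end{pmatrix},
$$
which is positive definite by the Schur complement criterion. By uniqueness and the symmetry $x\mapsto-x$, the means of $\theta_\delta$ are zero. The true parameter is also a nondegenerate minimum, since $J\succeq\mathbb E[\pi TT^\top]\succeq\alpha_0I$.

**Many pairs.** Consider any of the $2^{d/2}$ block-diagonal models in which each pair has either its true parameter or $\theta_\delta$. On block-diagonal models, $\mathcal L$ is the sum of the one-pair objectives. The point is therefore a nondegenerate minimum within that family, and it remains to check the cross-covariances.

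Changing the sign of both coordinates of a pair preserves $\mathcal L$ and fixes the point. Under sign changes $(\sigma_i)$, the cross-covariance block of pairs $i,j$ is multiplied by $\sigma_i\sigma_j$. The mean of pair $i$ is multiplied by $\sigma_i$, and covariances within pairs are unchanged. Hence the gradient in each cross-covariance block vanishes, and the Hessian couples that block to no other parameters.

The Hessian within the block $(i,j)$ is determined by the four-dimensional problem on those two pairs, so it does not depend on $d$. As $\delta\to0$, the mechanism tends to the one that reveals a single uniformly chosen coordinate in each pair, and the fitted variances tend to one. As a function of the four cross-covariances $c_{uv}$, the limiting objective is
$$
\frac14\sum_{u,v}\Big(\frac12\log(1-c_{uv}^2)+\frac1{1-c_{uv}^2}\Big)+\text{const},
$$
whose Hessian at zero is $I/4$. For a sufficiently small absolute $\delta$, all $2^{d/2}$ points are therefore nondegenerate local minima. Each point other than the truth has a pair with correlation close to $-1/2$, which gives the separation in total variation.

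**Attraction.** By (3), the Jacobian of the population EM map in the mean parameters $\nabla A(\theta)$ is $I-\nabla^2\mathcal L\,(\nabla^2A)^{-1}$. At our minima, $0\prec\nabla^2\mathcal L\preceq\nabla^2A$, so its eigenvalues lie in $[0,1)$. By the law of large numbers, $\mathcal L_n\to\mathcal L$ almost surely in $C^2$ on compact sets. Each nondegenerate minimum thus persists for large $n$, and the same argument shows that it attracts EM. ∎

## B Supplementary material for Section 4: Assumptions and Complete Records

*Proof of Proposition 3.* Let $b$ be a large integer, $N=b^3$ and $d=2b^4+1$. Let $Z$ be a standard Gaussian vector made of $b$ groups of $2N$ coordinates. Give each coordinate $j$ in group $i$ the coefficient $a_j=2^{-i}/\sqrt N$, so that $1/2\le\|a\|^2\le2/3$. The last variable is
$$
X_0=\pm\langle a,Z\rangle+Z_0,
$$
where $Z_0$ is an independent standard Gaussian. The two signs define two Gaussians with bounded condition number. The event $\{X_0\langle a,Z\rangle>0\}$ separates them by a constant in total variation.

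The mechanism first reveals a uniformly random half of each group. Let $u$ be the running sum of $a_jZ_j$ over the revealed coordinates. In stage $i=1,\dots,b$, it reveals the remaining coordinates of group $i$, one at a time, until $u$ changes sign. If a group is exhausted without a sign change, the mechanism stops. If every stage succeeds and $|u|\le2^{-b}$ at the end, it reveals $X_0$. Every decision depends only on revealed values, so the mechanism is MAR.

**Pairs are observed.** Condition on the choice of the initial halves. The initial value of $u$ is centered Gaussian with variance at most $1/3$. The rest of the first group contributes an independent centered Gaussian with variance $1/4$. Stage 1 therefore succeeds with probability at least $\arctan(\sqrt{3/4})/\pi>1/5$, where $\pi$ here denotes the number.

Let $R=2\sqrt{\log d}$. With probability at least $1-2/d$, all $|Z_j|\le R$. On this event, a successful stage $i$ ends with $|u|\le R\,2^{-i}/\sqrt N$. This is $2R$ standard deviations of one increment of stage $i+1$. By F5, the probability that some later stage starts this close to zero and fails is at most $Cb(1+2R)/\sqrt N$, which tends to zero.

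For large $b$, we also have $R/\sqrt N\le1$. Hence $X_0$ is revealed with probability at least $1/6$, for every choice of the initial halves. Each pair $(X_0,Z_j)$ is thus observed with probability at least $1/12$. Each pair of coordinates of $Z$ lies in the initial halves with probability at least $1/5$.

**The sign is hidden.** The history of the procedure before $X_0$ is revealed has the same law under both signs. Given this history, $X_0$ is Gaussian with mean $\pm u$ and a common variance of at least one. Since it is revealed only if $|u|\le2^{-b}$, the two laws of a record are within total variation distance $2^{-b}$. ∎

*Proof of Lemma 1.* By F1, for $t=c\alpha^2$ and $g\ne0$, the event $|g|\le t\|g\|_*$ has probability at most $\alpha/2$. Since $0\le\pi\le1$ and $\mathbb E\pi\ge\alpha$, we get $\mathbb E[\pi\,1\{|g|>t\|g\|_*\}]\ge\alpha/2$. Therefore
$$
\mathbb E[\pi|g|]\ge c\alpha^3\|g\|_*,
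\qquad
\mathbb E[\pi g^2]\ge c\alpha^5\|g\|_*^2 .
$$
For a unit vector $v$, the quadratic $g=\langle v,T\rangle$ has mean zero and $\|g\|_*=1$. Keeping only the complete records gives $v^\top Jv=\mathbb E\big[\mathbb E[g\mid Y]^2\big]\ge\mathbb E[\pi g^2]$. This is at least $c\alpha^5$ under A2 and at least $\alpha$ under A3. ∎

## C Supplementary material for Section 5: Learning in Polynomial Time

### C.1 The reference Gaussian (Proposition 4)

*Proof of part (a).* The complete records have density $\nu=\pi p^*/\mathbb E\pi\le p^*/\alpha$. Let $p_\nu$ be the Gaussian with the same mean and covariance as $\nu$. Since $\log(p_\nu/p^*)$ is quadratic,
$$
\mathrm{KL}[p_\nu\|p^*]=\mathrm{KL}[\nu\|p^*]-\mathrm{KL}[\nu\|p_\nu]\le\log(1/\alpha).
$$
In the coordinates $\xi$, a Gaussian $p$ with mean $m$ and covariance eigenvalues $v_j$ satisfies
$$
2\,\mathrm{KL}[p\|p^*]=\|m\|^2+\sum_j(v_j-1-\log v_j). \tag{6}
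$$
The eigenvalues for $p_\nu$ are thus at least $\alpha^2/e$. It follows that (6) is $\mathrm{poly}(d/\alpha)$-Lipschitz in the mean and covariance within distance $c\alpha^2$ of those of $p_\nu$.

We also have $\mathbb E_\nu\|\xi\|^4\le3d^2/\alpha$. By Chebyshev's inequality, $\mathrm{poly}(d/\alpha)$ records suffice for the empirical fit $p_c=\mathcal N(\mu_c,\Sigma_c)$ to satisfy
$$
\mathrm{KL}[p_c\|p^*]\le\log(1/\alpha)+1=\ell
$$
with probability at least $0.99$. By (6), its eigenvalues then lie in $[e^{-2\ell-1},4\ell+2]$. We can take $\kappa=e^{2\ell+1}=e^3/\alpha^2$. ∎

*Proof of part (b).* For positive definite operators, let
$$
\mathrm{dist}(P,Q)=\min\{t\ge0:\ e^{-t}Q\preceq P\preceq e^tQ\}.
$$
This is the Thompson metric, which is invariant under congruence.

**Estimating a tensor power of $\Sigma^*$.** Let $m=\lceil50\ell\rceil$, and consider the quadratic form $f\mapsto P_n[\chi f(X)^2]$ on polynomials of degree at most $m$. By A3, its expectation lies between $\alpha\|f\|_*^2$ and $\|f\|_*^2$. In an orthonormal basis of $L^2(p^*)$, it has at most $(2d)^{2m}$ entries, each with variance at most $9^m/n$ by F2. With $n=C(6d)^{2m}/\alpha^2$, its Frobenius error is at most $\alpha/2$ with probability at least $0.99$. In that case,
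$$
e^{-\ell}\|f\|_*^2\le P_n[\chi f^2]\le e^{\ell}\|f\|_*^2 .
$$
For $j\in\{1,m\}$, define an operator $Q_j$ on symmetric tensors of order $j$ by the Schur complement
$$
\langle U,Q_jU\rangle=\frac1{j!}\min_{\deg g<j}P_n\big[\chi\,(\langle U,X^{\otimes j}\rangle+g(X))^2\big].
$$
By F2, $\mathrm{dist}(Q_j,(\Sigma^*)^{\otimes j})\le\ell$. Here and below, tensor powers are restricted to symmetric tensors.

**Taking the root.** For a symmetric matrix $H$, let
$$
\Gamma(H)=\frac1m\sum_{i=1}^mI^{\otimes(i-1)}\otimes H\otimes I^{\otimes(m-i)},
$$
acting on symmetric tensors. This map is linear and satisfies $\log\big((e^H)^{\otimes m}\big)=m\Gamma(H)$. It also satisfies $\|\Gamma(H)\|=\|H\|$, by the triangle inequality and by testing on $v^{\otimes m}$ for eigenvectors $v$ of $H$.

Start from $V=Q_1$. Given $V$ with $\mathrm{dist}(V,\Sigma^*)\le\ell$, let
$$
G=\log(V^{-1/2}\Sigma^*V^{-1/2}),
\qquad
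\tilde Q=(V^{-1/2})^{\otimes m}\,Q_m\,(V^{-1/2})^{\otimes m}.
$$
The matrix $G$ is unknown and has norm $\mathrm{dist}(V,\Sigma^*)$, while $\tilde Q$ is computable. Since the logarithm is operator monotone,
$$
\|m^{-1}\log\tilde Q-\Gamma(G)\|\le\ell/m\le1/50 .
$$
A semidefinite program, solved to constant accuracy, therefore finds a symmetric $H$ with $\|m^{-1}\log\tilde Q-\Gamma(H)\|\le2/50$. This $H$ satisfies $\|H-G\|\le3/50$.

Set $t=1/(\ell+1)$ and $V^+=V^{1/2}e^{tH}V^{1/2}$. Both $tH$ and $tG$ have norm at most one. Hence $\|e^{tH}-e^{tG}\|\le3et/50$, and both exponentials are at least $e^{-1}I$. This gives $\mathrm{dist}(e^{tH},e^{tG})\le3e^2t/50\le t/2$. Since $\mathrm{dist}(e^{tG},e^G)=(1-t)\|G\|$,
$$
\mathrm{dist}(V^+,\Sigma^*)\le(1-t)\,\mathrm{dist}(V,\Sigma^*)+t/2 .
$$
The distance stays at most $\ell$, and it is at most one after $\lceil(\ell+1)\log(2\ell)\rceil$ updates.

**Combining the two estimates.** Use coordinates in which the final $V$ is the identity, so that $\Sigma^*$ has spectrum in $[1/e,e]$. Let $\Pi$ clip eigenvalues to this interval. It is the Frobenius projection onto a convex set, so it is nonexpansive. With $p_c$ from part (a), take $p_0=\mathcal N(\mu_c,\Pi(\Sigma_c))$.

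Apply (6) to $p_c$. At most $C\ell$ of the $v_j$ lie outside $[1/2,2]$, and the others satisfy $\sum(v_j-1)^2\le C\ell$. We can therefore write $\Sigma_c=\Sigma^*+E_1+E_2$, with $\mathrm{rank}\,E_1\le C\ell$ and $\|E_2\|_F^2\le C\ell$.

At most $\mathrm{rank}\,E_1$ eigenvalues of $\Sigma^*+E_1$ lie outside $[1/e,e]$. Thus $\Pi(\Sigma^*+E_1)-\Sigma^*$ has rank at most $2\,\mathrm{rank}\,E_1$ and norm at most $e$. It follows that
$$
\|\Pi(\Sigma_c)-\Sigma^*\|_F\le\|E_2\|_F+e\sqrt{2\,\mathrm{rank}\,E_1}\le C\sqrt\ell .
$$
Both covariances have spectrum in $[1/e,e]$, so $\kappa=e^2$ is valid, and (6) gives $\mathrm{KL}[p_0\|p^*]\le C\ell$. ∎

### C.2 The lifted likelihood (Proposition 5)

**Lemma 2.** *Let $p_0$ be a $(\kappa,B)$-reference and $\psi=\sqrt{p^*/p_0}$. Then*
$$
\sum_{j>K}\|\psi^{(j)}\|_{L^2(p_0)}^2\le\exp\Big(3B-\frac K{2\kappa}\Big)
\qquad\text{and}\qquad
\|\log(p^*/p_0)\|_*\le8\kappa B .
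$$

*Proof.* Choose affine coordinates in which $p_0=\mathcal N(0,I)$ and $p^*=\mathcal N(\mu,\mathrm{diag}(\lambda))$. Then $\lambda_i\in[1/\kappa,\kappa]$. Let
$$
\tau_i=\frac{1-\lambda_i}{1+\lambda_i}=\tanh\Big(-\frac12\log\lambda_i\Big).
$$
By (4), $\tau_i^2\le\varphi(-\log\lambda_i)$. Hence
$$
\sum_i\Big(\tau_i^2+\frac{\mu_i^2}{\lambda_i}\Big)\le\sum_i\Big(\varphi(-\log\lambda_i)+\frac{\mu_i^2}{\lambda_i}\Big)=2\,\mathrm{KL}[p_0\|p^*]\le2B. \tag{7}
$$

We evaluate the generating function in F2 for $|z|<1$. The variables $(Z_i\pm Z_i')/\sqrt2$ are independent, with variances $1\pm z$. Integrating over them gives
$$
\Psi(z):=\sum_jz^j\|\psi^{(j)}\|_{L^2(p_0)}^2
=\prod_i\sqrt{\frac{1-\tau_i^2}{1-\tau_i^2z^2}}\;
\exp\Big(\frac{\mu_i^2\,(z-1)}{2(1+\lambda_i)(1+\tau_iz)}\Big).
$$
This formula is known in quantum optics as the photon-number generating function of a displaced squeezed state. Its right side is analytic on the disc $|z|\max_i|\tau_i|<1$, so the series converges to it there.

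Take $z=1+1/\kappa$. Since $|\tau_i|\le(\kappa-1)/(\kappa+1)$, we have $|\tau_i|z\le1-1/\kappa$. We also have $z^2-1\le3/\kappa$. Thus
$$
\frac{1-\tau_i^2}{1-\tau_i^2z^2}=1+\frac{\tau_i^2(z^2-1)}{1-\tau_i^2z^2}\le1+3\tau_i^2,
\qquad
\frac{z-1}{1+\tau_iz}\le1 .
$$
By (7), $\log\Psi(z)\le3B$. The tail is at most $z^{-K}\Psi(z)$, and $\log z\ge1/(2\kappa)$. This proves the first claim.

For the second, write $x_i=\mu_i+\sqrt{\lambda_i}\,Z_i$, where $Z$ is standard Gaussian under $p^*$. Then
$$
\log\frac{p^*}{p_0}=\sum_i\Big[\frac{\lambda_i-1}2(Z_i^2-1)+\mu_i\sqrt{\lambda_i}\,Z_i+\frac{\lambda_i-1-\log\lambda_i+\mu_i^2}2\Big].
$$
We have $(\lambda_i-1)^2\le4\kappa^2\tau_i^2$ and $\lambda_i-1-\log\lambda_i\le(\lambda_i-1)^2/\lambda_i\le4\kappa\tau_i^2$. By (7), the variance is at most $6\kappa^2B$ and the mean lies in $[0,5\kappa B]$. The claim follows because $B\ge1$. ∎

*Proof of Proposition 5.* We first exhibit a good element of $\mathcal W$. Let $f=a^\top h$ be the normalized projection of $\psi$ onto the polynomials of degree at most $K$, so that $\|a\|=1$. By Lemma 2 and the choice of $K$, the discarded part of $\psi$ has squared norm at most $\gamma^2$. Hence $\|\psi-f\|_{L^2(p_0)}\le\sqrt2\,\gamma$. Define
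$$
W^\circ=(1-2\gamma)\,aa^\top+\gamma\,e_1e_1^\top+(\gamma/D)I\in\mathcal W,
\qquad q=p_{W^\circ}.
$$
Then $q\ge\gamma p_0$, and the total variation distance satisfies
$$
\mathrm{TV}(p^*,q)\le2\gamma+\tfrac12\mathbb E_{p_0}|\psi^2-f^2|\le2\gamma+\sqrt2\,\gamma\le4\gamma .
$$
On the set $\{p^*>q\}$, we have $0<\log(p^*/q)\le\log(p^*/p_0)+\log(1/\gamma)$. Using $\log t\le t-1$ on the first integral below, and Cauchy-Schwarz with Lemma 2 on the second,
$$
\begin{aligned}
\mathrm{KL}[p^*\|q]
&\le\int_{p^*>q}q\log\frac{p^*}q+\int_{p^*>q}(p^*-q)\log\frac{p^*}q\\
&\le4\gamma+2\sqrt\gamma\,\big(8\kappa B+\log(1/\gamma)\big)\ \le\ \eta/2 .
\end{aligned}
$$
The last inequality holds when the constant in the definition of $\gamma$ is large enough. By Proposition 2, $\mathcal L(p_{W^\circ})\le\eta/2$.

The loss $-\log\big(\mathrm{tr}(WM)/\mathrm{tr}\,M\big)$ is convex and bounded on $\mathcal W$, and its expectation differs from $\mathcal L(p_W)$ by a constant. Its gradient has Frobenius norm
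$$
\frac{\|M\|_F}{\mathrm{tr}(WM)}\le\frac{\mathrm{tr}\,M}{(\gamma/D)\,\mathrm{tr}\,M}=\frac D\gamma .
$$
The set $\mathcal W$ has diameter at most two, and projecting onto it takes one eigendecomposition. By F4, the expected excess risk is at most $2D/(\gamma\sqrt n)\le\eta/2$. ∎

### C.3 Rounding (Proposition 6)

*Proof.* Let $u=\log(\tilde p/p^*)$. By (4), $|u|\le2\varphi(u)+2\sqrt{\varphi(u)}$. Take expectations over both $\tilde p$ and the fresh records. Proposition 2 and Cauchy-Schwarz give
$$
\mathbb E\,P_n[\chi|u|]\le2\eta+2\sqrt\eta\le4\sqrt\eta .
$$
With probability at least $0.99$, we thus have $P_n[\chi|u|]\le400\sqrt\eta$. Since $\log p^*$ is feasible in (5), the triangle inequality gives
$$
P_n\big[\chi\,|\hat g-\log p^*|\big]\le2P_n[\chi|u|]+\sqrt\eta\le801\sqrt\eta .
$$

Next, apply F3 to the functions $\chi\,|\langle v,(1,T)\rangle|$ with $\|v\|\le1$, whose envelope has second moment $r+1$. Together with Lemma 1, this shows that $n=\mathrm{poly}(d/\alpha)$ records give, with probability at least $0.99$,
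$$
P_n[\chi|g|]\ge c\alpha^3\|g\|_*\qquad\text{for every } g \text{ of degree at most two}.
$$
The coordinates of $(1,T)$ are orthonormal in $L^2(p^*)$. Hence $\|\theta_1\|\le\|\hat g-\log p^*\|_*\le C\sqrt\eta/\alpha^3$. ∎

In coordinates where $p_0$ is standard, the coefficients of $\log p^*$ are bounded by $\mathrm{poly}(d\kappa B)$. Problem (5) can therefore be restricted to a ball of that radius without affecting the proof, and solved to the required accuracy by the ellipsoid method.

### C.4 Local convergence of EM (Proposition 7)

**Lemma 3.** *Under A1, both $\nabla^2A$ and $\nabla^2\mathcal L$ are $C$-Lipschitz in operator norm on the ball $\|\theta\|\le1/8$. Moreover,*
$$
\mathbb E\sup_{\|\theta\|\le1/8}\|\nabla^2\mathcal L_n(\theta)-\nabla^2\mathcal L(\theta)\|\le\mathrm{poly}(d)/\sqrt n .
$$

*Proof.* For $\theta=(a,U)$, with $U$ symmetric,
$$
A(\theta)=\tfrac12a^\top(I-\sqrt2U)^{-1}a-\tfrac12\log\det(I-\sqrt2U)-\mathrm{tr}\,U/\sqrt2 .
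$$
Thus $0\le A(\theta)\le C\|\theta\|^2$ for $\|\theta\|\le1/4$. Let $\|\theta\|\le1/8$ and let $v$ be a unit vector. Using $t^6\le C\cosh(t/8)$ for the first bound,
$$
\mathbb E_\theta\langle v,T\rangle^6\le C,
\qquad
\mathbb E_\theta(p^*/p_\theta)^2=e^{A(\theta)+A(-\theta)}\le C. \tag{8}
$$

Under $p_\theta$, the vector $\xi$ has bounded mean and covariance between $I/2$ and $2I$. Given a record produced from the point $X$, its conditional law is therefore Gaussian, with covariance at most $2I$ and mean of norm at most $C(1+\|\xi(X)\|)$. The second and third derivatives of $A_Y$ are conditional central moments of $T$, so they are bounded on the ball by $C(d+\|\xi(X)\|^2)^3$. This justifies differentiating under the expectation. Applying F3 to each of the $r^2$ entries of $\nabla^2A_Y$ then gives the last claim.

For the Lipschitz bounds, the third derivative of $A$ is a third central moment of $T$, and it is bounded by (8). For $A_Y$, Hölder's inequality shows that it suffices to bound $\mathbb E\,f(Y)$, where
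$$
f(y)=\mathbb E_\theta\big[\,|\langle v,T\rangle|^3\mid X_s=x_s\big]
$$
and $v$ is any unit vector.

Generate $X\sim p_\theta$ and pass it through the same mechanism. By MAR, $f(Y)$ is the conditional expectation of $|\langle v,T\rangle|^3$ given $Y$. The likelihood ratio between the true law of a record and this one is
$$
w(Y)=\frac{p^*(X_S)}{p_\theta(X_S)}=\mathbb E_\theta\Big[\frac{p^*(X)}{p_\theta(X)}\,\Big|\,Y\Big].
$$
By Cauchy-Schwarz, Jensen's inequality and (8),
$$
\mathbb E\,f(Y)=\mathbb E_\theta[w(Y)f(Y)]\le\big(\mathbb E_\theta(p^*/p_\theta)^2\big)^{1/2}\big(\mathbb E_\theta\langle v,T\rangle^6\big)^{1/2}\le C .
$$
The third derivative of $\mathcal L=A-\mathbb E\,A_Y$ is thus bounded by an absolute constant. ∎

*Proof of Proposition 7.* Let $\rho=c_1\beta$ for a sufficiently small absolute constant $c_1$. Let
$$
\zeta=-\nabla\mathcal L_n(0)=P_n\,\mathbb E[T\mid Y].
$$
This vector has mean zero and covariance $J/n$. By Lemma 3 and Markov's inequality, for $n\ge\mathrm{poly}(d/\beta)$ the following hold together with probability at least $0.97$:
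$$
\sup_{\|\theta\|\le1/8}\|\nabla^2\mathcal L_n-\nabla^2\mathcal L\|\le\frac\beta8,
\qquad
\|\zeta\|\le\frac{\beta\rho}2,
\qquad
\|J^{-1}\zeta\|^2\le\frac{100\,\mathrm{tr}(J^{-1})}n .
$$

We work in the mean parameters $m=\nabla A(\theta)$. On the ball $\|\theta\|\le2\rho$, Lemma 3 gives $\|\nabla^2A-I\|\le1/2$. For $\|m\|\le\rho$, the map $\theta\mapsto\theta-\nabla A(\theta)+m$ is then a contraction of that ball. Hence $m$ is the mean parameter of a Gaussian $\theta(m)$ with $\|\theta(m)\|\le2\|m\|$. Conversely, an initialization with $\|\theta_1\|\le\rho/2$ has $\|m_1\|\le\rho$.

By (3), the EM map is $\Phi(m)=m-\nabla\mathcal L_n(\theta(m))$. On the ball $\|m\|\le\rho$, its Jacobian is
$$
I-\nabla^2\mathcal L_n\,(\nabla^2A)^{-1}=I-J-E(m),
\qquad
\|E(m)\|\le\beta/4+C\rho\le\beta/2 .
$$
Since $\beta I\preceq J\preceq I$, this Jacobian has norm at most $1-\beta/2$. As $\|\Phi(0)\|=\|\zeta\|\le\beta\rho/2$, the map $\Phi$ sends the ball into itself. It therefore has a fixed point $\hat m$ there, and
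$$
\|m_{t+1}-\hat m\|\le2\rho\,(1-\beta/2)^t .
$$

Integrating the Jacobian along the segment from $0$ to $\hat m$ gives $(J+\bar E)\hat m=\zeta$, with $\|\bar E\|\le\beta/2$. Then $\|J^{-1}\bar E\|\le1/2$, so $\|\hat m\|\le2\|J^{-1}\zeta\|$. Finally,
$$
\mathrm{KL}[p^*\|p_{\theta_{t+1}}]=A(\theta_{t+1})\le C\|m_{t+1}\|^2\le C\,\frac{\mathrm{tr}(J^{-1})}n+C(1-\beta/2)^{2t}.
$$
∎
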